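# CADAGRAD: Curvature-Adaptive Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

SADAGRAD adapts to the size of the stochastic gradient in each coordinate, but its complexity is governed by a single growth constant, that of the flattest direction. We propose a method, called CADAGRAD, that also adapts to a separate unknown growth constant $\lambda_i$ in each coordinate. Let $\sigma_i^2$ be an unknown bound on the second moment of the $i$-th gradient entry, and let $\Gamma=\sum_i\sigma_i^2/\lambda_i$. For a possibly non-smooth objective with local quadratic growth around its minimizer, on any closed convex set, CADAGRAD reaches accuracy $\epsilon$ in $O(\Gamma\epsilon^{-1}(\log\log d+\log(1/\delta)))$ iterations plus a lower-order term. The guarantee holds both in expectation and with probability $1-\delta$. It can improve on SADAGRAD by a polynomial factor in $d$, and it replaces the logarithmic overhead of existing coordinate-wise techniques by a doubly logarithmic one. A matching lower bound shows that no algorithm can reduce the factor $\log\log d$ under the same assumptions.

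## 1. Introduction

ADAGRAD (Duchi et al., 2011) gives each feature its own step size, which helps when features occur with very different frequencies. Chen et al. (2018) combined it with restarts to solve

$$\min_{\mathbf w\in\Omega}F(\mathbf w),\tag{1}$$

where $\Omega\subseteq\mathbb R^d$ is closed and convex, and the convex function $F$ is accessed through stochastic subgradients. Write $\Delta(\mathbf w)=F(\mathbf w)-\min_\Omega F$, and let $\Omega_*$ be the solution set. They assume

$$\tfrac\lambda2\operatorname{dist}(\mathbf w,\Omega_*)^2\le\Delta(\mathbf w)\quad\text{for all }\mathbf w\in\Omega.\tag{2}$$

In their main theorem, a stage of SADAGRAD with target $\epsilon$ lasts until

$$t\ge\frac2{\sqrt{\lambda\epsilon}}\max\Big\{\frac{2(\gamma+\max_i\|g_{1:t,i}\|_2)}\theta,\ \theta\sum_i\|g_{1:t,i}\|_2\Big\}.\tag{3}$$

Here $g_{1:t,i}$ is the history of the $i$-th gradient entry, $\gamma$ bounds the entries, and $\theta$ is a tuning parameter. When $\|g_{1:t,i}\|_2\asymp\sigma_i\sqrt t$, the best $\theta$ gives a complexity of order $(\max_i\sigma_i)(\sum_i\sigma_i)/(\lambda\epsilon)$.

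However, a rare feature usually has small curvature as well as small gradients. Under (2), the noise in every coordinate is divided by the curvature of the flattest one. We therefore consider the condition that, for a minimizer $\mathbf w_*$ and unknown $\lambda_1,\dots,\lambda_d>0$,

$$\frac12\sum_{i=1}^d\lambda_i(w_i-w_{*,i})^2\le\Delta(\mathbf w)\quad\text{whenever }\mathbf w\in\Omega,\ \Delta(\mathbf w)\le\epsilon_0,\tag{4}$$

where $\epsilon_0$ bounds the initial error. If the minimizer is unique, as it is under strong convexity, then (2) implies (4) with $\lambda_i=\lambda$. Most $\lambda_i$ may be far larger than this.

A method that knew the $\lambda_i$ could precondition with them, which suggests the benchmark $\epsilon^{-1}\sum_i\sigma_i^2/\lambda_i$. This paper determines the worst-case overhead of not knowing them. Our contributions are as follows.

- We propose CADAGRAD, which attains the benchmark up to a factor $O(\log\log d)$ and a lower-order term. It knows neither the $\lambda_i$ nor the $\sigma_i$, and it allows arbitrary convex constraints (Theorem 1).
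- We give a hybrid variant that also keeps a data-dependent guarantee of the form (3) when only (2) holds (Theorem 2).
- We prove that the factor $\log\log d$ is necessary (Theorem 3). We also show that a factor $\log d$ becomes necessary if (4) is relaxed to allow many minimizers (Proposition 2).

## 2. Related Work

Epoch-GD (Hazan & Kale, 2011) and SGD with weighted averaging (Lacoste-Julien et al., 2012) attain the optimal $O(1/(\lambda\epsilon))$ complexity. Juditsky & Nesterov (2014), Xu et al. (2017) and Carmon & Hinder (2022) use restarts to adapt to unknown curvature. Recent work treats unknown growth in deterministic optimization (Jiang et al., 2026) and unknown strong convexity in online learning (Asgari, 2026). These results adapt to growth measured in a given norm. In the Euclidean norm they depend on $\min_i\lambda_i$, whereas in (4) the norm itself is unknown. Iterate averaging adapts asymptotically to the whole Hessian (Polyak & Juditsky, 1992), but requires smoothness near the solution.

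The closest method is the coordinate version of MetaGrad (van Erven et al., 2021). On boxes, its regret against $\mathbf u$ is

$$O\Big(\sum_i\big(\log T\textstyle\sum_tg_{t,i}^2(w_{t,i}-u_i)^2\big)^{1/2}+d\log T\Big).$$

If (4) holds on the whole box, this gives our benchmark with a factor $\log T$, plus the contribution of the second term. One can also restart $\ell_1$ mirror descent, or restart a comparator-adaptive learner in each coordinate (Cutkosky & Orabona, 2018; Jacobsen & Cutkosky, 2022). The resulting bounds carry at least a factor $\log d$. We know of no earlier bound with sub-logarithmic overhead, even on boxes.

Several of our ingredients are borrowed. The outer loop follows Hazan & Kale (2011) and Chen et al. (2018). The pairing of an entropic regularizer with a gradient-dependent norm penalty is from Jacobsen & Cutkosky (2022). Zhang & Cutkosky (2022) use penalties to cancel martingale fluctuations. MetaGrad pays for a second-order term with curvature, and Ivgi et al. (2023) infer a scale from the iterates. Our variance estimate uses the CUSUM statistic of Page (1954). The new ingredients are the moving window in the proximal function (6) and the damping rule that controls it.

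## 3. Preliminaries and Damped ADAGRAD

A query at $\mathbf w\in\Omega$ returns a fresh random vector $\mathbf g(\mathbf w)$ satisfying

$$\mathrm E[\mathbf g(\mathbf w)]\in\partial F(\mathbf w),\qquad\|\mathbf g(\mathbf w)\|_\infty\le\gamma,\qquad\mathrm E[g_i(\mathbf w)^2]\le\sigma_i^2.$$

The last condition adds no restriction, since $\sigma_i=\gamma$ is always valid. As in Chen et al. (2018), the algorithm is given $\gamma$, a point $\mathbf w_0\in\Omega$, a bound $\epsilon_0\ge\Delta(\mathbf w_0)$, and a target accuracy. Define

$$\|\mathbf x\|_\Lambda^2=\sum_i\lambda_ix_i^2,\qquad\Gamma=\sum_i\frac{\sigma_i^2}{\lambda_i},\qquad\Gamma_\infty=\sum_i\frac{\gamma^2}{\lambda_i}.$$

Our sub-routine takes a center $\mathbf z\in\Omega$, a length $n\ge1$, a target $\epsilon>0$ and a confidence parameter $\delta\in(0,1]$. For a sufficiently large absolute constant $C_0$, it sets

$$\begin{gathered}N=\log(3d),\qquad L=\log\frac{3(1+N)}\delta,\qquad\ell=L+N+3\log(n+1),\\ \kappa=\frac\epsilon{C_0L},\qquad B=n\kappa,\qquad b=\frac Bd.\end{gathered}\tag{5}$$

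For $q\ge b$, let $\Psi(\cdot\,;q)$ be the even, convex, continuously differentiable function obtained by integrating

$$\Psi''(a;q)=\frac{q\,\mathbb 1\{|a|\le Nq\}}{(q+|a|)^2}+\frac1{N(b+|a|)},\qquad\Psi(0;q)=\Psi'(0;q)=0.\tag{6}$$

---

**Algorithm 1** DAMPED-ADAGRAD$(\mathbf z,n,\epsilon,\delta)$

**Initialize** $q_{1,i}=b$, $v_{1,i}=32\gamma\ell$ and $c_{1,i}=h_{1,i}=0$ for all $i$.

**For** $t=1,\dots,n$:

1. Set $\psi_t(\mathbf x)=\sum_i[\Psi(v_{t,i}x_i;q_{t,i})+c_{t,i}|x_i|]$ and
$$\mathbf x_t=\arg\min_{\mathbf x\in\Omega-\mathbf z}\ \sum_{s<t}\alpha_s\mathbf g_s^\top\mathbf x+\psi_t(\mathbf x).$$
2. Let $\alpha_t$ be the largest $\alpha\in(0,1]$ such that
$$\sum_i\Big(\sqrt{q_{t,i}^2+\alpha^2v_{t,i}^2x_{t,i}^2/(nL)}-q_{t,i}\Big)\le\kappa.$$
3. Set $\mathbf y_t=\alpha_t\mathbf x_t$ and $\mathbf w_t=\mathbf z+\mathbf y_t$. Query $\mathbf g_t=\mathbf g(\mathbf w_t)$.
4. Update each coordinate, with the index $i$ omitted:
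$$\begin{aligned}
q_{t+1}^2&=q_t^2+v_t^2y_t^2/(nL),&\omega_t&=\min\{1,\ \gamma^2\ell^2(v_t^{-2}+y_t^2/q_t^2)\},\\
c_{t+1}&=c_t+\alpha_t\omega_tg_t^2/\gamma,&h_{t+1}&=[h_t+\omega_t(g_t^2-v_t^2/n)/\gamma^2]_+,\\
v_{t+1}^2&=\max\{v_t^2,\ v_1^2e^{h_{t+1}/\ell}\}.
\end{aligned}$$

**Output** $\widehat{\mathbf w}=\frac1n\sum_{t=1}^n\mathbf w_t$.

---

Step 1 minimizes a separable, strictly convex and superlinear function. On a box it splits into $d$ scalar problems. Step 2 is a monotone scalar search. The quantity $v_{t,i}$ plays the role of $\|g_{1:n,i}\|_2$ in ADAGRAD.

**Proposition 1.** *Algorithm 1 has the following properties.*

*(a) For all inputs, $\mathrm E[\Delta(\widehat{\mathbf w})]\le\Delta(\mathbf z)+\epsilon$.*

*(b) Suppose that (4) holds, that $\Delta(\mathbf z)\le2\epsilon\le\epsilon_0$, and that*

$$n\ge C_0^4\big(L\Gamma/\epsilon+\ell^4\sqrt{\Gamma_\infty/\epsilon}\big).\tag{7}$$

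*Then $\mathrm E\big[\Delta(\widehat{\mathbf w})\mathbb 1\{\Delta(\widehat{\mathbf w})>\epsilon\}\big]\le\delta\epsilon$.*

**Remark:** An entropic regularizer lets a coordinate's scale vary by a factor $d$, at a cost of $\log d$. The second term of (6) is such a regularizer divided by $N$, which removes the cost but weakens stability. The first term restores stability on the window $|a|\le Nq$, where $q$ follows the size of past iterates. Enlarging the window costs only $\log(1+N)$ per unit of $q$, and this is the source of the factor $\log\log d$. Damping limits the total enlargement, while (4) ensures that few low-error iterates are damped. All proofs are in the supplement.

## 4. Curvature-Adaptive Stochastic Gradient Method (CADAGRAD)

CADAGRAD restarts Algorithm 1 with halving targets. Unlike SADAGRAD, it takes no growth constant or step size parameter. Its stage lengths are determined by an iteration budget $T$.

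---

**Algorithm 2** CADAGRAD$(\mathbf w_0,\epsilon_0,\epsilon,\delta,T)$

**Initialize** $\mathbf z_0=\mathbf w_0$ and $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil+1$.

**For** $k=1,\dots,K$:

1. Set $\epsilon_k=2^{-k}\epsilon_0$, $\ \delta_k=4^{-(K-k+1)}\delta$ and $n_k=\lceil2^{-(K-k)/4}T/7\rceil$.
2. Set $\mathbf z_k=\text{DAMPED-ADAGRAD}(\mathbf z_{k-1},n_k,\epsilon_k,\delta_k)$.

**Output** $\mathbf z_K$.

---

**Theorem 1.** *Let $0<\epsilon\le\epsilon_0$, $\delta\in(0,1]$ and $T\in\{1,2,\dots\}$. Algorithm 2 makes at most $T+K$ queries and always satisfies $\mathrm E[\Delta(\mathbf z_K)]\le2\epsilon_0$. There is an absolute constant $C$ such that, if (4) holds and*

$$T\ge C\left(\frac\Gamma\epsilon\log\frac{3\log(3d)}\delta+\sqrt{\frac{\Gamma_\infty}\epsilon}\,\log^4\frac{3dT}\delta\right),\tag{8}$$

*then $\mathrm E[\Delta(\mathbf z_K)]\le\epsilon$ and $\Pr(\Delta(\mathbf z_K)>\epsilon)\le\delta$.*

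The algorithm does not depend on the $\lambda_i$, so the theorem applies with whichever choice in (4) makes (8) smallest. The second term of (8) is $\widetilde O(\epsilon^{-1/2})$.

We first compare the leading term with that of SADAGRAD. If every $\lambda_i\ge\lambda$, then

$$\Gamma\le\frac{\sum_i\sigma_i^2}\lambda\le\frac{(\max_i\sigma_i)\sum_i\sigma_i}\lambda.$$

The middle expression governs tuned SGD, and the last governs SADAGRAD. The first gap can be of order $d$ even for dense gradients. For example, take $\sigma_i=\gamma$, $\lambda_1=\lambda$ and $\lambda_i=d\lambda$ for $i>1$. The leading term falls from $d\gamma^2/(\lambda\epsilon)$ to $\gamma^2\log\log d/(\lambda\epsilon)$, although the algorithm is not told which coordinate is flat.

Next, consider power-law sparsity of the kind studied by Duchi et al. (2011) and Chen et al. (2018). Let $\Omega=[-1,1]^d$ and $F(\mathbf w)=\frac12\mathrm E\sum_ia_i(w_i-\xi_i)^2$. Here $a_i$ is Bernoulli with mean $i^{-2}$, and $\xi_i\in[-1,1]$ is independent of $a_i$ with constant variance. We may take $\lambda_i=i^{-2}$, $\sigma_i^2=4i^{-2}$ and $\gamma=2$. The bounds for SGD and SADAGRAD are at least of order $d^2/\epsilon$. Theorem 1 gives $O(d\log\log d/\epsilon)+\widetilde O(d^{3/2}/\sqrt\epsilon)$.

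## 5. A Hybrid Variant of CADAGRAD

Condition (3) can be better than (8) when the curvature is isotropic or the observed gradients decay along the run. It also allows several minimizers. These cases can be covered at the cost of $T$ more queries. Suppose that (2) holds with known $\lambda$, and that $\|\mathbf g(\mathbf w)\|_2\le G$ for a known $G\le\gamma\sqrt d$.

---

**Algorithm 3** CADAGRAD-HYBRID

1. Run $T$ steps of projected SGD from $\mathbf w_1=\mathbf w_0$, with step sizes $\eta_t=4/(\lambda(t+1))$.
2. If $G^2+\sum_i\|g_{1:T,i}\|_2^2\le\lambda\epsilon T^2/8$, output $\frac2{T(T+1)}\sum_{t=1}^Tt\,\mathbf w_t$.
3. Otherwise, output CADAGRAD$(\mathbf w_0,\epsilon_0,\epsilon,1,T)$, run with fresh samples.

---

**Theorem 2.** *Let $p$ be the probability that the test in Step 2 fails. Under (2), the expected error of Algorithm 3 is at most $\epsilon+2p\epsilon_0$. If (4) and (8) also hold with $\delta=1$, it is at most $2\epsilon$ regardless of $p$.*

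**Remark:** We have $\sum_i\|g_{1:T,i}\|_2^2\le\max_i\|g_{1:T,i}\|_2\sum_i\|g_{1:T,i}\|_2$. Hence the test passes whenever $T\ge4G/\sqrt{\lambda\epsilon}$ and $T$ is at least $\sqrt2$ times the right side of (3), evaluated on the observed gradients with any $\theta$. This is a fixed-budget counterpart of the stopping rule (3). Its proof is the standard weighted-averaging argument, stopped at a suitable time.

## 6. Lower Bounds

The next theorem applies to every randomized algorithm whose queries and output lie in $\Omega$.

**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\Omega=[0,1]^d$, $\mathbf w_0=0$ and $\gamma=\sigma_i=1$. There exist $\epsilon_0$ and $\bar\Gamma$ with $\sqrt d/2\le\bar\Gamma/\epsilon_0\le2\sqrt d$ such that, for $\epsilon=\epsilon_0/150$, every algorithm making at most*

$$c\,\frac{\bar\Gamma}\epsilon\log\log d$$

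*queries has error above $2\epsilon$ with probability at least $3/4$ on some problem satisfying (4), $\Delta(\mathbf w_0)\le\epsilon_0$ and $\Gamma\le\bar\Gamma$.*

**Remark:** On this class the second term of (8) is $O(d^{1/4}\log^4d)$, which is negligible. The minimax complexity is therefore $\Theta(\bar\Gamma\epsilon^{-1}\log\log d)$. With known $\lambda_i$, preconditioned SGD has error $O(\sqrt{\epsilon_0\bar\Gamma/T})$ and needs only $O(\bar\Gamma/\epsilon)$ queries. The extra factor is thus caused by adaptation.

Uniqueness of the minimizer cannot be dropped from Theorem 1 either.

**Proposition 2.** *Replace the left side of (4) by $\min_{\mathbf u\in\Omega_*}\frac12\|\mathbf w-\mathbf u\|_\Lambda^2$. For large $d$, there is a family of such problems with $\gamma=\sigma_i=\epsilon_0=1$ and $\Gamma\le\sqrt d$ on which expected error $1/2$ requires more than $\sqrt d\log d/24$ queries.*

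## 7. Conclusion

We have shown that a stochastic gradient method can adapt to a different growth constant in every coordinate, on any closed convex domain. Under local quadratic growth around a unique minimizer, the worst-case price of this adaptation is $\Theta(\log\log d)$. The upper bound also holds under global growth. The lower bound uses local growth and $\epsilon\asymp\epsilon_0$, so it remains open whether global growth permits a constant overhead.

# Supplement

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. In Sections A and B, such constants do not depend on $C_0\ge1$. The symbol $\mathrm E_t$ denotes expectation given everything observed before $\mathbf g_t$. In particular, $\alpha_t$, $\mathbf y_t$ and $\omega_{t,i}$ are fixed under $\mathrm E_t$. Coordinate indices are omitted where no confusion arises.

## A. Auxiliary Lemmas

Step 2 of Algorithm 1 gives $\sum_i(q_{t+1,i}-q_{t,i})\le\kappa$, with equality if $\alpha_t<1$. Consequently,

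$$\sum_iq_{n+1,i}\le2B,\qquad\gamma\|\mathbf y_t\|_1\le B/16.\tag{9}$$

The second inequality follows from $\sqrt L\le\ell$ and Cauchy–Schwarz:

$$32\gamma\ell\|\mathbf y_t\|_1\le\sqrt{nL}\sum_i\sqrt{q_{t+1,i}^2-q_{t,i}^2}\le\sqrt{nL\cdot\kappa\cdot4B}=2B\sqrt L.$$

Define $\rho_{t,i}=\omega_{t,i}g_{t,i}^2/(\gamma\ell)^2$.

**Lemma 1.** *On every sample path and for every $i$,*

$$\sum_tq_{t,i}\rho_{t,i}\lesssim Lq_{n+1,i},\qquad c_{n+1,i}\lesssim\gamma\ell^4.$$

*There is also an event $\mathcal E$ with $\Pr(\mathcal E^c)\le e^{-L}/(n+1)$ on which $v_{n+1,i}^2\lesssim n\sigma_i^2+\gamma^2\ell^2$ for all $i$.*

*Proof.* Fix a coordinate and a number $\theta\ge0$. Set

$$h^*=\ell\log\max\{1,n\theta/v_1^2\},\qquad Z(\theta)=\max_I\sum_{t\in I}\omega_t(g_t^2-\theta)/\gamma^2,$$

where $I$ ranges over the intervals in $\{1,\dots,n\}$, including the empty one.

If $h_t\ge h^*$, then $v_t^2/n\ge\theta$. Also $h_1=0$ and $h_{t+1}\le h_t+1$. Now suppose $h_t>h^*$, and let $s<t$ be the last index with $h_s\le h^*$. The positive part is inactive in steps $s+1,\dots,t-1$, so $h_t\le h_{s+1}+Z(\theta)$. Therefore

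$$\max_th_t\le h^*+1+Z(\theta),\qquad v_{n+1}^2\le\max\{v_1^2,n\theta\}\,e^{(1+Z(\theta))/\ell}.\tag{10}$$

First take $\theta=\gamma^2$, for which $Z(\theta)=0$. Then $h_t\le\ell\log n+1\le\ell^2$ and $v_t^2\lesssim n\gamma^2\ell^2$. Put $r_t=\omega_tv_t^2/(n\gamma^2\ell^2)$. By the definitions of $\omega_t$ and $q_{t+1}$,

$$r_t=\min\Big\{\frac{v_t^2}{n\gamma^2\ell^2},\ \frac1n+L\Big(\frac{q_{t+1}^2}{q_t^2}-1\Big)\Big\}\lesssim\frac1n+L\log\frac{q_{t+1}}{q_t},$$

where we used $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$.

Since $\rho_t-r_t\le(h_{t+1}-h_t)/\ell^2$, every tail sum $\sum_{t=s}^n(\rho_t-r_t)$ is at most $1$. The sequence $q_t$ is nondecreasing, so summation by parts gives

$$\sum_tq_t\rho_t\le q_n+\sum_tq_tr_t\lesssim q_{n+1}+L\sum_t(q_{t+1}-q_t)\lesssim Lq_{n+1}.$$

By (9), $q_{n+1}/b\le2d$. Hence $\sum_t\rho_t\le1+\sum_tr_t\lesssim LN$, and $c_{n+1}\le\gamma\ell^2\sum_t\rho_t\lesssim\gamma\ell^4$.

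Next take $\theta=2\sigma_i^2$. Because $e^x\le1+2x$ on $[0,1]$, we have $\mathrm E_t\exp(\omega_t(g_t^2-\theta)/\gamma^2)\le1$. Summing over intervals gives $\mathrm Ee^{Z(\theta)}\le(n+1)^2$. Let $\mathcal E$ be the event that $Z(2\sigma_i^2)\le\ell-1$ in every coordinate $i$. Then

$$\Pr(\mathcal E^c)\le d(n+1)^2e^{1-\ell}\le e^{-L}/(n+1),$$

and (10) gives the last claim. ∎

**Lemma 2.** *Let $q\ge b$, and let $D(a',a)=\Psi(a';q)-\Psi(a;q)-\Psi'(a;q)(a'-a)$. Put $M(a)=\min\{(q+|a|)^2/q,\ N(q+|a|)\}$. Then:*

*(i) $\partial_q\Psi(a;q)\ge-L$.*

*(ii) $\Psi(a;q)\le2|a|+a^2/B$.*

*(iii) If $0\le\beta\le1/(8N)$, then $\beta|a'-a|-D(a',a)\le2\beta^2M(a)$ for all $a,a'$.*

*Proof.* (i) The part of $\Psi$ that depends on $q$ is $q\chi(|a|/q)$, where $\chi(0)=\chi'(0)=0$ and $\chi''(r)=(1+r)^{-2}\mathbb 1\{r\le N\}$. With $r=|a|/q$, its derivative in $q$ is

$$\chi(r)-r\chi'(r)=-\int_0^rs\chi''(s)\,ds\ge-\log(1+N)\ge-L.$$

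(ii) For $a\ge0$, we have $\Psi(a;q)\le a\Psi'(a;q)\le a(1+N^{-1}\log(1+a/b))$. Now use $1+a/b\le(1+d)(1+a/B)$ and $N\ge\max\{1,\log(1+d)\}$.

(iii) Equation (6) gives $\Psi''\ge1/M$. Indeed, its second term is at least $1/(N(q+|a|))$, and whenever $M(a)<N(q+|a|)$ we have $|a|\le Nq$, so its first term equals $1/M(a)$.

On the interval $|a'-a|\le q+|a|$, we have $M(a')\le4M(a)$. There,

$$\beta|a'-a|-D(a',a)\le\beta|a'-a|-\frac{(a'-a)^2}{8M(a)}\le2\beta^2M(a).$$

At both endpoints the middle expression is at most $(q+|a|)(\beta-1/(8N))\le0$. The left side vanishes at $a'=a$ and is concave on each side of $a$. It is therefore nonpositive outside the interval. ∎

**Lemma 3.** *Let $P=\sum_{t,i}\mathbb 1\{\omega_{t,i}=1\}\,g_{t,i}^2|y_{t,i}|/\gamma$. For every $\mathbf u\in\Omega-\mathbf z$,*

$$\sum_t\mathbf g_t^\top(\mathbf y_t-\alpha_t\mathbf u)\le\psi_{n+1}(\mathbf u)+CLB-P/2.$$

*Proof.* Let $H_t$ be the objective in Step 1, and fix a feasible $\mathbf x$. Optimality of $\mathbf x_t$ gives

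$$H_t(\mathbf x)\ge H_t(\mathbf x_t)+\sum_iD_i,$$

where $D_i=D(v_{t,i}x_i,v_{t,i}x_{t,i})$ is computed with $q=q_{t,i}$. Since $v_{t,i}$ is nondecreasing, Lemma 2(i) gives

$$\psi_{t+1}(\mathbf x)-\psi_t(\mathbf x)\ge-L\kappa+\sum_i(c_{t+1,i}-c_{t,i})|x_i|.$$

We have $0\le c_{t+1,i}-c_{t,i}\le\alpha_t|g_{t,i}|$. Hence

$$H_{t+1}(\mathbf x)\ge H_t(\mathbf x_t)+\mathbf g_t^\top\mathbf y_t-L\kappa+\sum_i\Big[\frac{\omega_{t,i}g_{t,i}^2|y_{t,i}|}\gamma-e_i\Big],$$

where $e_i=2\alpha_t|g_{t,i}||x_i-x_{t,i}|-D_i$.

In each coordinate, apply Lemma 2(iii) with $\beta=2\alpha_t|g_t|/v_t\le1/(16\ell)$. This gives $e_i\le8\alpha_t^2g_t^2M(v_tx_t)/v_t^2$. There are two cases.

- If $\omega_t<1$, the first expression in $M$ gives $e_i\le16g_t^2q_t(v_t^{-2}+y_t^2/q_t^2)=16q_t\rho_t$.
- If $\omega_t=1$, then $v_t\ge32\gamma\ell$ forces $q_t\le v_t|y_t|\le v_t|x_t|$. The second expression in $M$ gives $e_i\le16Ng_t^2|y_t|/v_t\le g_t^2|y_t|/(2\gamma)$.

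Minimize over $\mathbf x$ and sum over $t$, starting from $\min H_1=0$:

$$H_{n+1}(\mathbf u)\ge\sum_t\mathbf g_t^\top\mathbf y_t-LB-16\sum_{t,i}q_{t,i}\rho_{t,i}+P/2.$$

The double sum is $\lesssim LB$ by Lemma 1 and (9). ∎

## B. Proof of Proposition 1

For (a), apply Lemma 3 with $\mathbf u=0$ and take expectations. Convexity gives

$$\mathrm E[F(\widehat{\mathbf w})]-F(\mathbf z)\le CL\kappa\le\epsilon$$

once $C_0\ge C$.

For (b), let $\mathbf u=\mathbf w_*-\mathbf z$, so that $\|\mathbf u\|_\Lambda\le2\sqrt\epsilon$. Since $n\epsilon=C_0LB$, condition (7) implies

$$n\Gamma\epsilon\le LB^2/C_0^2,\qquad\ell^4\sqrt{\Gamma_\infty\epsilon}\le LB/C_0.\tag{11}$$

In particular,

$$\gamma\|\mathbf u\|_1\le2\sqrt{\Gamma_\infty\epsilon}\le2LB/\ell^4\le B.\tag{12}$$

Let $V=\sum_iv_{n+1,i}^2/\lambda_i$. By Lemma 1 and (11),

$$V\epsilon\lesssim(n\Gamma+\ell^2\Gamma_\infty)\epsilon\lesssim LB^2/C_0^2\quad\text{on }\mathcal E.\tag{13}$$

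**Step 1: the comparator.** On $\mathcal E$, Cauchy–Schwarz gives $A:=\sum_iv_{n+1,i}|u_i|\le2\sqrt{V\epsilon}\lesssim B\sqrt L$. By Lemma 2(ii), Lemma 1 and (12),

$$\psi_{n+1}(\mathbf u)\le2A+A^2/B+C\gamma\ell^4\|\mathbf u\|_1\lesssim LB.\tag{14}$$

**Step 2: the damped iterations.** Let $\mathcal D=\{t:\alpha_t<1,\ \Delta(\mathbf w_t)\le4\epsilon\}$. For $t\in\mathcal D$, the midpoint of $\mathbf w_t$ and $\mathbf w_*$ has error at most $2\epsilon\le\epsilon_0$. Thus (4) gives $\|\mathbf w_t-\mathbf w_*\|_\Lambda\le4\sqrt\epsilon$, and so $\|\mathbf y_t\|_\Lambda\le6\sqrt\epsilon$.

In each coordinate,

$$\Big(\sum_{t\in\mathcal D}(q_{t+1}-q_t)\Big)^2\le\sum_{t\in\mathcal D}(q_{t+1}^2-q_t^2).$$

To see this, telescope the squares of the partial sums and note that the partial sum before time $t$ is at most $q_t$. Each damped step increases $\sum_iq_{t,i}$ by exactly $\kappa$. Therefore

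$$\kappa|\mathcal D|\le\sum_i\Big(\frac{v_{n+1,i}^2}{nL}\sum_{t\in\mathcal D}y_{t,i}^2\Big)^{1/2}\le\Big(\frac V{nL}\sum_{t\in\mathcal D}\|\mathbf y_t\|_\Lambda^2\Big)^{1/2}\le6\sqrt{\frac{V\epsilon}L}.$$

Multiplying by $C_0L$ and using (13), we obtain

$$\epsilon|\mathcal D|\lesssim LB\quad\text{on }\mathcal E.\tag{15}$$

By convexity and $\Delta(\mathbf z)\le2\epsilon$, every $t$ satisfies

$$\begin{aligned}\mathrm E_t[\mathbf g_t]^\top(\mathbf y_t-\alpha_t\mathbf u)&\ge F(\mathbf w_t)-F(\mathbf z+\alpha_t\mathbf u)\\&\ge\Delta(\mathbf w_t)-(1-\alpha_t)\Delta(\mathbf z)\\&\ge\tfrac12\Delta(\mathbf w_t)-2\epsilon\mathbb 1\{t\in\mathcal D\}.\end{aligned}\tag{16}$$

**Step 3: the noise.** Put $X_t=\mathbf g_t^\top\mathbf y_t/B$ and $Y_t=\alpha_t\mathbf g_t^\top\mathbf u/B$. By (9) and (12), $|X_t|\le1/16$ and $|Y_t|\le1$. Define

$$\zeta_1=\sum_t(\mathrm E_tX_t-X_t-X_t^2),\qquad\zeta_2=\sum_t(Y_t-\mathrm E_tY_t-\mathrm E_t[Y_t^2]).$$

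On these ranges, $e^{-x-x^2}\le1-x$ and $e^y\le1+y+y^2$. Iterated conditioning gives $\mathrm Ee^{\zeta_1}\le1$ and $\mathrm Ee^{\zeta_2}\le1$. Hence $\zeta=(\zeta_1+\zeta_2)/2$ satisfies $\mathrm Ee^\zeta\le1$.

By Cauchy–Schwarz and (11),

$$B\sum_t\mathrm E_t[Y_t^2]\le n\Gamma\|\mathbf u\|_\Lambda^2/B\le4LB.\tag{17}$$

To bound $\sum_tX_t^2$, split the coordinates according to $\omega_{t,i}$. If $\omega_{t,i}<1$, then $g_{t,i}^2y_{t,i}^2\le q_{t,i}^2\rho_{t,i}$. Minkowski's inequality, Lemma 1 and (9) give

$$\sum_t\Big(\sum_{i:\,\omega_{t,i}<1}|g_{t,i}y_{t,i}|\Big)^2\le\Big(\sum_i\Big(\sum_tq_{t,i}^2\rho_{t,i}\Big)^{1/2}\Big)^2\lesssim LB^2.$$

For the other coordinates, Cauchy–Schwarz and (9) give

$$\sum_t\Big(\sum_{i:\,\omega_{t,i}=1}|g_{t,i}y_{t,i}|\Big)^2\le P\max_t\gamma\|\mathbf y_t\|_1\le BP/16.$$

It follows that

$$B\sum_tX_t^2\le CLB+P/8.\tag{18}$$

**Step 4: combining the bounds.** The left side of (16), summed over $t$, equals

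$$B\sum_t(X_t-Y_t)+B\sum_tX_t^2+B\sum_t\mathrm E_t[Y_t^2]+2B\zeta.$$

Lemma 3 bounds the first sum, and its term $-P/2$ absorbs the term $P/8$ in (18). Together with (14), (15) and (17), this gives

$$\tfrac12\sum_t\Delta(\mathbf w_t)\le C'LB+2B\zeta\quad\text{on }\mathcal E,$$

where $C'$ does not depend on $C_0$. Choose $C_0\ge4C'+8$. By convexity,

$$\Delta(\widehat{\mathbf w})\le\epsilon/2+4\kappa(\zeta-L)\quad\text{on }\mathcal E.$$

We have $x\mathbb 1\{x>\epsilon\}\le2[x-\epsilon/2]_+$ and $[x]_+\le e^x$. So $\mathcal E$ contributes at most $8\kappa e^{-L}\le\epsilon e^{-L}$ to the expectation in (b).

On every path, (9) gives $\Delta(\widehat{\mathbf w})\le2\epsilon+B/16\le2(n+1)\epsilon$. So $\mathcal E^c$ contributes at most $2\epsilon e^{-L}$. The total is at most $3\epsilon e^{-L}\le\delta\epsilon$. ∎

## C. Proof of Theorem 1

The query count follows from $\sum_{j\ge0}2^{-j/4}<7$. Proposition 1(a) gives $\mathrm E[\Delta(\mathbf z_K)]\le\epsilon_0+\sum_{k\ge1}\epsilon_k\le2\epsilon_0$.

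Now assume (4) and (8), and write $j=K-k$. We have $\epsilon_k=2^j\epsilon_K$ and $\epsilon/4<\epsilon_K\le\epsilon/2$. The parameters (5) of stage $k$ satisfy

$$L\lesssim(1+j)\log\frac{3\log(3d)}\delta,\qquad\ell\lesssim(1+j)\log\frac{3dT}\delta.$$

Thus the right side of (7) is at most an absolute constant times $(1+j)^42^{-j/2}$ times the expression in parentheses in (8). Since $(1+j)^42^{-j/2}\lesssim2^{-j/4}$, every stage satisfies (7) when $C$ is large enough.

Let $A_k$ be the event that $k$ is the first index with $\Delta(\mathbf z_k)>\epsilon_k$. Applying Proposition 1(b) conditionally on the earlier stages gives

$$\mathrm E[\Delta(\mathbf z_k)\mathbb 1_{A_k}]\le\delta_k\epsilon_k,\qquad\Pr(A_k)\le\delta_k.$$

Since $\sum_k\delta_k\le\delta$, the probability bound follows.

Applying Proposition 1(a) to the later stages gives

$$\mathrm E[\Delta(\mathbf z_K)\mathbb 1_{A_k}]\le\delta_k\epsilon_k+\Pr(A_k)\sum_{s>k}\epsilon_s\le2\delta_k\epsilon_k.$$

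Therefore $\mathrm E[\Delta(\mathbf z_K)]\le\epsilon_K+2\sum_k\delta_k\epsilon_k\le(1+\delta)\epsilon_K\le\epsilon$. ∎

## D. Proof of Theorem 2

Let $D_t=\operatorname{dist}(\mathbf w_t,\Omega_*)^2$. Nonexpansiveness of the projection and (2) give

$$\mathrm E_tD_{t+1}\le(1-\lambda\eta_t/2)D_t-\eta_t\Delta(\mathbf w_t)+\eta_t^2\mathrm E_t\|\mathbf g_t\|_2^2.$$

Multiplying by $t/\eta_t$, we obtain

$$t\Delta(\mathbf w_t)\le\frac\lambda4\big[t(t-1)D_t-t(t+1)\mathrm E_tD_{t+1}\big]+\frac4\lambda\mathrm E_t\|\mathbf g_t\|_2^2.$$

Let $I_t$ indicate the event $G^2+\sum_{s<t}\|\mathbf g_s\|_2^2\le\lambda\epsilon T^2/8$. The sequence $I_t$ is predictable and nonincreasing, and $\sum_tI_t\|\mathbf g_t\|_2^2\le\lambda\epsilon T^2/8$. Multiply the last display by $I_t$, take expectations and telescope. This gives

$$\mathrm E\sum_tI_t\,t\Delta(\mathbf w_t)\le\epsilon T^2/2.$$

If the test passes, then every $I_t$ equals $1$. By convexity, that event contributes at most $\epsilon$ to the expected error. Its complement contributes $p\,\mathrm E[\Delta(\mathbf z_K)]$, because Step 3 uses fresh samples. Both claims now follow from Theorem 1. ∎

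## E. Proof of Theorem 3

**The instances.** Let $m=\lfloor\frac14\log_2d\rfloor$ and $\tau=2^{-m}$. Draw $J_1,\dots,J_d$ independently from $\{1,\dots,m\}$ with probabilities $\pi_j=2^{-j}/(1-\tau)$. Set

$$\lambda_i=2^{-J_i},\quad u_i=\tau2^{J_i},\quad S=\frac{dm}{1-\tau},\quad\epsilon_0=\tau^2S,\quad R=\sqrt{2\epsilon_0},\quad\bar\Gamma=2S.$$

Then $\bar\Gamma/\epsilon_0=2\cdot4^m\in[\sqrt d/2,2\sqrt d]$. With $r=\|\mathbf w-\mathbf u\|_\Lambda$, define the convex function

$$F(\mathbf w)=\begin{cases}r^2/2,&r\le R,\\Rr-R^2/2,&r>R.\end{cases}$$

It satisfies (4) with $\mathbf w_*=\mathbf u$. The variable $\Gamma=\sum_i2^{J_i}$ has mean $S$ and variance at most $2^mS$. By Chebyshev's inequality, $S/2\le\Gamma\le2S$ with probability $1-o(1)$ as $d\to\infty$. On this event $\|\mathbf u\|_\Lambda^2=\tau^2\Gamma\le R^2$, so $F(0)\le\epsilon_0$.

**The oracle.** We have $\nabla_iF(\mathbf w)=\beta\lambda_i(w_i-u_i)$, where $\beta=\min\{1,R/r\}$. On $\Omega$ we have $r\le\sqrt d$ and $R\ge\tau\sqrt d$, so $\beta\ge\tau$.

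The oracle rounds $\beta$ at random to a neighboring point $\hat\beta$ of the grid $\{2^{-m},\dots,2^{-1},1\}$, with $\mathrm E\hat\beta=\beta$. In particular, $\hat\beta\le2\beta$. It then returns independent signs $g_i\in\{\pm1\}$ with means

$$\mu_i=\hat\beta\lambda_i(w_i-u_i)\in[-\tfrac12,\tfrac12].$$

This oracle is unbiased and has $\gamma=\sigma_i=1$.

**Reduction to a counting claim.** Fix a deterministic algorithm that makes $T\le4^m\log m/128$ queries and outputs $\widehat{\mathbf w}$. Give coordinate $i$ the weight $2^{J_i}$. Call it *found* if $|\widehat w_i-u_i|<u_i/3$, and *cheap* if $\sum_t\mu_{t,i}^2\le\frac12\log m$. On every path,

$$\sum_i2^{J_i}\sum_t\mu_{t,i}^2=\sum_t\hat\beta_t^2\|\mathbf w_t-\mathbf u\|_\Lambda^2\le4R^2T\le\frac{S\log m}{16}.$$

Hence the coordinates that are not cheap have total weight at most $S/8$. Let $W$ be the total weight of the coordinates that are both cheap and found. We claim that, uniformly over algorithms,

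$$\Pr(W>S/8)=o(1).\tag{19}$$

Given (19), with probability $1-o(1)$ we have $\Gamma\le\bar\Gamma$, and the coordinates that are not found have weight at least $S/4$. In that case

$$\|\widehat{\mathbf w}-\mathbf u\|_\Lambda^2\ge\frac{\tau^2}9\cdot\frac S4=\frac{\epsilon_0}{36},\qquad F(\widehat{\mathbf w})\ge\frac{\epsilon_0}{72}>2\epsilon.$$

For a randomized algorithm, average over its random seed and then fix a suitable $J$. Since $4^m\log m\asymp\bar\Gamma\epsilon^{-1}\log\log d$, the theorem follows. It remains to prove (19).

**Decoupling the coordinates.** For a fixed sequence $\mathbf s$ of $T$ grid points, let $\Pr_{\mathbf s}$ be the law of the experiment in which $\hat\beta_t$ is replaced by $s_t$. Dropping the rounding probabilities, each of which is at most one, gives

$$\Pr(J,\ \hat\beta_{1:T}=\mathbf s,\ \mathbf g_{1:T})\le\Pr\nolimits_{\mathbf s}(J,\ \mathbf g_{1:T}).$$

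Therefore

$$\Pr(W>S/8)\le(m+1)^T\max_{\mathbf s}\Pr\nolimits_{\mathbf s}(W>S/8).\tag{20}$$

Fix $\mathbf s$, and consider a scalar transcript $\xi=(w_1,g_1,\dots,w_T,g_T,\widehat w)$. Let $\mu_t^j=s_t(2^{-j}w_t-\tau)$. Let $A_j$ be the set of transcripts for which a coordinate with $J_i=j$ is cheap and found. Define

$$\Phi(\xi)=\sum_j\pi_j\exp\big(\tau2^j\mathbb 1_{A_j}(\xi)\big)\prod_t\frac{1+\mu_t^jg_t}2.$$

Writing $\xi_i$ for the transcript of coordinate $i$, we have

$$\mathrm E_{\mathbf s}e^{\tau W}=\sum_{\mathbf g_{1:T}}\prod_i\Phi(\xi_i)\le\sup_{\mathbf w_1}\sum_{\mathbf g_1}\cdots\sup_{\mathbf w_T}\sum_{\mathbf g_T}\sup_{\widehat{\mathbf w}}\prod_i\Phi(\xi_i).$$

For a product of nonnegative functions of separate coordinates, both a supremum over $[0,1]^d$ and a sum over $\{\pm1\}^d$ factorize. The right side thus equals $U^d$, where $U$ is the same expression in one dimension. Equivalently, $U$ is the supremum of $\sum_{g_{1:T}}\Phi(\xi)$ over deterministic scalar algorithms.

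**One coordinate.** Fix a scalar algorithm. Let $Q_j$ be the law of its transcript when the signs have means $\mu_t^j$, and let $Q_0$ be the law under uniform signs. The likelihood ratio is $\mathcal L_j=\prod_t(1+\mu_t^jg_t)$.

By iterated conditioning, $\mathcal L_j^2/\prod_t(1+(\mu_t^j)^2)$ has mean one under $Q_0$. On $A_j$ the denominator is at most $\sqrt m$. Cauchy–Schwarz therefore gives

$$Q_j(A_j)\le m^{1/4}Q_0(A_j)^{1/2}.$$

The sets $A_j$ are disjoint, since the intervals $(\frac23\tau2^j,\frac43\tau2^j)$ are disjoint. Hence $\sum_jQ_j(A_j)\le m^{3/4}$. Using $e^x\le1+2x$ on $[0,1]$ and $\pi_j2^j=1/(1-\tau)$, we get

$$U\le1+\frac{2\tau m^{3/4}}{1-\tau},\qquad U^d\le\exp(2\tau Sm^{-1/4}).$$

For large $m$, Markov's inequality gives $\Pr_{\mathbf s}(W>S/8)\le e^{-\tau S/16}$. Finally, $\tau S\ge8^m$, whereas $T\log(m+1)\le4^m\log^2(m+1)$. The right side of (20) thus tends to zero, which proves (19). ∎

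## F. Proof of Proposition 2

Let $\Omega=[0,\infty)^d$, $\mathbf w_0=0$ and $\tau=d^{-1/4}\le1/2$. For $j=1,\dots,d$, define

$$F_j(\mathbf w)=\Big[1+\tau\Big(\sum_{i\ne j}w_i-w_j\Big)\Big]_+.$$

The point $\mathbf w+F_j(\mathbf w)\mathbf e_j/\tau$ is a minimizer. The relaxed growth condition therefore holds with $\lambda_j=2\tau^2$ and $\lambda_i=2d\tau^2$ for $i\ne j$, and then $\Gamma\le\sqrt d$. The oracle returns independent signs, with mean vector $\tau(\mathbf 1-2\mathbf e_j)$ where $F_j>0$ and mean zero elsewhere.

Consider an algorithm that makes $T$ queries. Let $A_j$ be the event that some query or the output satisfies $w_j>\sum_{i\ne j}w_i$. Outside $A_j$, the error on $F_j$ is at least $1$. Until $A_j$ occurs, the oracle has mean $\tau(\mathbf 1-2\mathbf e_j)$. So the probability of $A_j$ equals $Q_j(A_j)$, where $Q_j$ is the law obtained by using this mean at every query.

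Let $Q_0$ be the law obtained by using the mean $\tau\mathbf 1$ throughout. Each point of $\Omega$ satisfies the defining inequality for at most one $j$. Hence $Q_0(A_j)\le(T+1)/d$ for some $j$. The likelihood ratio of $Q_j$ to $Q_0$ has second moment

$$\Big(1+\frac{4\tau^2}{1-\tau^2}\Big)^T\le e^{6\tau^2T}.$$

For $T\le\sqrt d\log d/24$, Cauchy–Schwarz gives $Q_j(A_j)^2\le(T+1)d^{-3/4}=o(1)$. The expected error on $F_j$ is therefore at least $1-o(1)$. ∎
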